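\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\ago}{\mathsf{go}}
\newcommand{\astop}{\mathsf{stop}}

\title{Self-Correcting Models, One Action Sequence at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flawed model can still be useful for planning if it recovers from its own mistakes. \citet{talvitie2017} made this precise for deterministic MDPs and blind rollout policies: the bound on value error given by hallucinated one-step error lies between the bounds given by multi-step error and by ordinary one-step error. This paper proves that theorem in a few lines, with the same hypotheses and constants. Once the action sequence is fixed, hallucinated error equals the total variation error of the multi-step prediction, and the comparison with one-step error is a union bound along a single path. We also show that the performance guarantee stated for Hallucinated DAgger-MC fails because of a separate planning lemma, and we prove a corrected version.
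\end{abstract}

\section{Introduction}

A planner in model-based reinforcement learning (MBRL) feeds a learned model its own outputs. After one mistake the model may face an input it was never trained on, so one-step accuracy can say little about the quality of a long rollout. \citet{talvitie2014} and \citet{venkatraman2015} therefore trained models to predict the true next state from states the model itself had generated. The loss in this task is called \emph{hallucinated} one-step error.

The main theorem of \citet[Theorem~8]{talvitie2017} justifies this practice. For deterministic dynamics and a blind policy, it places hallucinated error between multi-step error and a one-step bound adapted from \citet{ross2012}. The proof works with the joint distribution of environment and model states. It expands multi-step error over pairs of states, treating the first steps separately. It then splits hallucinated error according to whether the two states agree, derives a recurrence in the horizon, and solves it. \citet{talvitie2018} quotes the theorem and uses the same split to handle learned rewards. We know of no other proof of the full chain of inequalities.

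This paper fixes the start state and the actions first. The environment is then a single path, and the theorem concerns one number per step: the probability that the model is on that path. This removes the expansion over pairs, the cases, the split and the recurrence.

The ingredients are elementary and have precedents. That hallucinated error is the probability of disagreement at the next step appears as an intermediate line in the calculations of \citet{talvitie2017,talvitie2018}. Averaging over action sequences is part of Talvitie's definition of hallucinated error, and \citet{asadi2019} use it for multi-step models. Bounding the probability of never leaving a reference trajectory is the standard compounding-error argument \citep{ross2010}; product forms of it appear in \citet{lobel2024} and \citet{chen2026}. Our contribution is to apply these facts before averaging, where they give the whole theorem at once (Section~\ref{sec:value}). We then turn to the other theorem of \citet{talvitie2017}, on the Hallucinated DAgger-MC algorithm, for which we give a counterexample and a repair (Section~\ref{sec:dagger}).

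\subsection{Notation and background}

We use the notation of \citet{talvitie2017}. A Markov decision process (MDP) has discrete states and actions, transition distributions $P_s^a$, known rewards $R(s,a)\in[0,M]$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\mu$. Write $P_s^{a_{1:t}}$ for the distribution of the state reached from $s$ by the actions $a_{1:t}$. For the empty sequence this is the point mass $\delta_s$. When $P$ is deterministic, $\sigma_s^a$ denotes the successor of $(s,a)$.

Consider a rollout that begins with the pair $(s,a)$ and continues with a policy $\pi$. Its $t$-th state-action pair has distribution $D^t_{s,a,\pi}$, and its $T$-step value is
\[
Q^\pi_T(s,a)=\sum_{t=1}^T\gamma^{t-1}\langle D^t_{s,a,\pi},R\rangle .
\]
Averaging over the first action of $\pi$ gives $V^\pi_T(s)$, and $V^\pi=V^\pi_\infty$. For a distribution $\xi$ on pairs, put $D^t_{\xi,\pi}=\E_{(s,a)\sim\xi}D^t_{s,a,\pi}$.

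Hats mark the same objects in a learned model $\hat P$, which may be stochastic. The model may also be \emph{unrolled}, with its own kernel $\hat P^t$ for each step $t$ of a rollout. In that case every use of $\hat P$ at step $t$ below means $\hat P^t$.

A policy is \emph{blind} if it chooses each action from the preceding actions alone \citep{bowling2006}. Its actions can therefore be drawn before the rollout starts:
\begin{equation}\label{eq:draw}
(s_1,a_1)\sim\xi,\qquad a_{2:T}\sim\pi(\cdot\mid a_1).
\end{equation}
Given this draw, sample $s\sim P_{s_1}^{a_{1:t-1}}$ and $z\sim\hat P_{s_1}^{a_{1:t-1}}$ independently. The resulting distribution of $(s,z,a_t)$ is called $H^t_{\xi,\pi}$.

\section{Bounding value error}\label{sec:value}

The quantity to be bounded is the model's error in evaluating a rollout policy,
\[
\epsilon_{val}^{\xi,\pi,T}=\E_{(s,a)\sim\xi}\big[|Q^\pi_T(s,a)-\hat Q^\pi_T(s,a)|\big].
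\]
We treat one action sequence and then average. The complete proofs are at the start of the appendix.

\subsection{Prediction error along one action sequence}

Let $P$ be deterministic, and fix $s_1$ and $a_{1:T}$. The environment follows the path $s_{t+1}=\sigma_{s_t}^{a_t}$, while the model's state at step $t$ has distribution $p_t=\hat P_{s_1}^{a_{1:t-1}}$. The ordinary and hallucinated one-step errors along the path are
\[
e_t=1-\hat P_{s_t}^{a_t}(s_{t+1}),\qquad
h_t=\E_{z\sim p_t}\big[1-\hat P_z^{a_t}(s_{t+1})\big].
\]

\begin{lem}\label{lem:path}
For $1\le t<T$,
\[
\tfrac12\|\delta_{s_{t+1}}-p_{t+1}\|_1=h_t\le e_1+\dots+e_t .
\]
\end{lem}

Both sides of the equality are the probability that the model misses $s_{t+1}$. The inequality holds because one way to reach $s_{t+1}$ is to follow the true path throughout. The routes this ignores are those that leave the path and return to it, which are exactly the rollouts in which the model corrects itself.

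\subsection{The tighter bound}

Averaging Lemma~\ref{lem:path} over the draw \eqref{eq:draw} gives the main theorem.

\begin{theorem}[{\citealp[Theorem~8]{talvitie2017}}]\label{thm:main}
Let $P$ be deterministic and $\pi$ blind. Then every state-action distribution $\xi$ satisfies
\begin{align}
\epsilon_{val}^{\xi,\pi,T}
&\le M\sum_{t=1}^{T}\gamma^{t-1}\E_{(s,a)\sim\xi}\big[\|D^t_{s,a,\pi}-\hat D^t_{s,a,\pi}\|_1\big]\label{eq:multi}\\
&\le 2M\sum_{t=1}^{T-1}\gamma^t\E_{(s,z,a)\sim H^t_{\xi,\pi}}\big[1-\hat P_z^a(\sigma_s^a)\big]\label{eq:hall}\\
&\le\frac{2M}{1-\gamma}\sum_{t=1}^{T-1}(\gamma^t-\gamma^T)\E_{(s,a)\sim D^t_{\xi,\pi}}\big[1-\hat P_s^a(\sigma_s^a)\big].\label{eq:one}
\end{align}
\end{theorem}

Each hypothesis has one role. Blindness lets us fix the actions in advance, and determinism then makes the true state a point mass. The only slack in \eqref{eq:hall} comes from cancellation between different action sequences, so \eqref{eq:hall} is an equality when the blind policy is deterministic.

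\section{Hallucinated DAgger-MC}\label{sec:dagger}

\citet{talvitie2017} applies the hallucinated bound to H-DAgger-MC, a variant of the DAgger-MC algorithm \citep{talvitie2015}. This section examines that application. The proof of Theorem~\ref{thm:main} does not depend on it.

Let $P$ be deterministic, and fix a blind rollout policy $\rho$, an exploration distribution $\nu$ on pairs, and a model class $\mathcal C$. Write $D_{\mu,\pi}$ for the discounted distribution of pairs visited by $\pi$ from $\mu$, in which step $t$ has weight $(1-\gamma)\gamma^{t-1}$. In iteration $n=1,\dots,N$ the algorithm holds an unrolled model $\hat P_n^1,\dots,\hat P_n^{T-1}\in\mathcal C$. Its policy $\hat\pi_n$ is greedy for a Monte Carlo estimate $\bar Q_n$ of the model's values $\hat Q^\rho_{T,n}$. Training rollouts start from
\[
\xi_n=\tfrac12D_{\mu,\hat\pi_n}+\tfrac14\nu+\tfrac14\zeta_n .
\]
Under $\zeta_n$ the state is drawn from $\mu$ with probability $1-\gamma$ and is otherwise the successor of a pair drawn from $\nu$; the action is drawn from $\hat\pi_n$. An online learner for depth $t$ then receives the loss
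\[
L_n^t(P')=\E_{(s,z,a)\sim H^t_{\xi_n,\rho}}\big[1-P'(\sigma_s^a\mid z,a)\big],
\]
where $H^t_{\xi_n,\rho}$ is generated by the $n$-th model.\footnote{This is the indexing of the proofs in \citet{talvitie2017}; the pseudocode there shifts it by one. The choice does not affect the counterexamples below, in which the model never changes.}

Let $\bar\epsilon^t_{mdl}=\inf_{P'\in\mathcal C}\frac1N\sum_nL_n^t(P')$, and let $\bar\epsilon^t_{rgt}=\frac1N\sum_nL_n^t(\hat P_n^t)-\bar\epsilon^t_{mdl}$ be the average regret. The planner's own errors are measured by
\[
\eta=\frac1N\sum_{n=1}^N\|\bar Q_n-\hat Q^\rho_{T,n}\|_\infty,\qquad
\beta=\|BV^\rho_T-V^\rho_T\|_\infty,
\]
where $BV(s)=\max_a[R(s,a)+\gamma V(\sigma_s^a)]$. Finally, let $\bar\pi$ be the uniform mixture of $\hat\pi_1,\dots,\hat\pi_N$, and let $c_\nu^\pi\ge1$ be the least constant with $D_{\mu,\pi}\le c_\nu^\pi\nu$. Theorem~10 of \citet{talvitie2017} asserts that, for every policy $\pi$,
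\begin{equation}\label{eq:claim}
\E_{s\sim\mu}\big[V^\pi(s)-V^{\bar\pi}(s)\big]\le
\frac{8M}{1-\gamma}c_\nu^\pi\sum_{t=1}^{T-1}(\bar\epsilon^t_{mdl}+\bar\epsilon^t_{rgt})+\frac{4\eta+2\beta}{1-\gamma}.
\end{equation}

\begin{prop}\label{prop:false}
Inequality \eqref{eq:claim} can fail for every $N$, even with a no-regret learner and a rollout policy that always takes the same action.
\end{prop}
\begin{proof}
Take states $x,y,w,\bot$, with $\bot$ absorbing, and let $\mu=\delta_x$, $\gamma=\frac12$ and $T=3$. The action $\ago$ moves along $x\to y\to w\to\bot$ and pays $1$ when taken at $w$. The action $\astop$ moves to $\bot$ and pays $\frac18$ when taken at $x$ or $y$. All other rewards are $0$. Let $\rho$ always choose $\ago$. Then $V_3^\rho=(\frac14,\frac12,1,0)$ is a fixed point of $B$, so $\beta=0$.

Let $\mathcal C=\{P,P'\}$, where $P'$ differs from $P$ only in sending $(y,\ago)$ to $\bot$, and consider the unrolled model $(\hat P^1,\hat P^2)=(P',P)$. Its rollouts are deterministic, so $\eta=0$. It values $\ago$ at $\frac14$ in $x$ and at $0$ in $y$. The greedy policy thus goes at $x$, stops at $y$, and earns $\frac1{16}$. The policy $\pi$ that always stops earns $\frac18$. Put $\nu=D_{\mu,\pi}$, so that $c_\nu^\pi=1$.

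No component of $\xi_n$ gives mass to $(y,\ago)$. The loss at depth $1$ is therefore $0$, and since $\hat P^2=P$, so is the loss at depth $2$. Let the learners start from $(P',P)$, which fits all rollouts started from $\nu$, and switch to $P$ after any positive loss. Each has total regret at most $1$ on any sequence of these losses, and here neither ever switches. So the left side of \eqref{eq:claim} is $\frac1{16}$ and the right side is $0$.
\end{proof}

The faulty step is the planning bound in Lemma~1 of \citet{talvitie2017}. At states that only the agent visits, that bound checks the value of the chosen action alone. A greedy agent can also lose by undervaluing an action that it does not choose. The remedy is to train on the first action of $\rho$ in those states too. Let $D_n'$ be $D_{\mu,\hat\pi_n}$ with the action redrawn as a first action of $\rho$, and start the training rollouts from
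\begin{equation}\label{eq:repair}
\xi_n=\tfrac14D_{\mu,\hat\pi_n}+\tfrac14D_n'+\tfrac14\nu+\tfrac14\zeta_n .
\end{equation}

\begin{theorem}\label{thm:repair}
Suppose H-DAgger-MC uses \eqref{eq:repair}. If $\rho$ draws its actions independently from a fixed distribution, then every policy $\pi$ satisfies
\begin{equation}\label{eq:guarantee}
\E_{s\sim\mu}\big[V^\pi(s)-V^{\bar\pi}(s)\big]\le
\frac{8M}{1-\gamma}\sum_{t=1}^{T-1}\gamma^t(\bar\epsilon^t_{mdl}+\bar\epsilon^t_{rgt})+\frac{2\eta+\beta}{1-\gamma}.
\end{equation}
For an arbitrary blind $\rho$ the same holds with $\beta/(1-\gamma)$ in place of $\beta$.
\end{theorem}

The first case covers uniformly random rollouts. There the modified algorithm satisfies \eqref{eq:claim}, even without the factor $c_\nu^\pi$. With no-regret learners, the regret terms drop out as $N\to\infty$.

For general blind $\rho$, no choice of training data can restore \eqref{eq:claim}. Take a single state, so that the model is perfect, with $\gamma=0.9$ and three actions paying $1$, $\frac34$ and $0$. Let $\rho$ always take the middle action, except that it always takes the best one in rollouts that began with the worst. As $T\to\infty$ the three action values tend to $7.75$, $7.5$ and $9$, and $\beta\to\frac14$. The greedy policy takes the worst action forever and loses $10$, while the right side of \eqref{eq:claim} tends to $5$.

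\section{Conclusions and future work}

For a fixed action sequence in a deterministic environment, hallucinated error is the probability that the model misses the true state. Talvitie's chain of bounds follows from this by the triangle inequality and a union bound. Turning the chain into a guarantee on control also requires training on actions that the greedy policy rejects.

The planner term in Theorem~\ref{thm:repair} is small only when the rollout policy is already nearly optimal, and it would be useful to weaken this requirement. Another question is what should replace Lemma~\ref{lem:path} under stochastic dynamics, where the true state is no longer a point mass.

\appendix
\section*{Appendix: Proofs}

\setcounter{lem}{0}
\begin{lem}
For $1\le t<T$, we have $\frac12\|\delta_{s_{t+1}}-p_{t+1}\|_1=h_t\le e_1+\dots+e_t$.
\end{lem}
\begin{proof}
Since $p_{t+1}=\E_{z\sim p_t}\hat P_z^{a_t}$, we have $h_t=1-p_{t+1}(s_{t+1})$. This gives the equality, because $\|\delta_s-p\|_1=2(1-p(s))$ for any distribution $p$. The model reaches $s_{t+1}$ whenever it follows the whole path $s_1,\dots,s_{t+1}$, so
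\[
1-h_t=p_{t+1}(s_{t+1})\ge\prod_{k=1}^t(1-e_k)\ge1-\sum_{k=1}^te_k.\qedhere
\]
\end{proof}

\begin{theorem}
Let $P$ be deterministic and $\pi$ blind. Then every state-action distribution $\xi$ satisfies \eqref{eq:multi}--\eqref{eq:one}.
\end{theorem}
\begin{proof}
Inequality \eqref{eq:multi} follows from the definition of $Q_T^\pi$ and $|\langle D-\hat D,R\rangle|\le M\|D-\hat D\|_1$.

Now draw $s_1$ and $a_{1:T}$ as in \eqref{eq:draw}. By definition, the expectations in \eqref{eq:hall} and \eqref{eq:one} are $\E[h_t]$ and $\E[e_t]$. Given $(s_1,a_1)$, the triangle inequality and Lemma~\ref{lem:path} yield
\[
\big\|D^{t+1}_{s_1,a_1,\pi}-\hat D^{t+1}_{s_1,a_1,\pi}\big\|_1
=\Big\|\E_{a_{2:T}}\big[(\delta_{s_{t+1}}-p_{t+1})\otimes\delta_{a_{t+1}}\big]\Big\|_1
\le2\E_{a_{2:T}}[h_t].
\]
As $D^1=\hat D^1$, this proves \eqref{eq:hall} term by term. By Lemma~\ref{lem:path} again,
\[
\sum_{t=1}^{T-1}\gamma^th_t\le\sum_{t=1}^{T-1}\gamma^t\sum_{k=1}^te_k
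=\sum_{k=1}^{T-1}\frac{\gamma^k-\gamma^T}{1-\gamma}\,e_k,
\]
and taking expectations proves \eqref{eq:one}.
\end{proof}

\setcounter{lem}{3}
\begin{theorem}
Suppose H-DAgger-MC uses \eqref{eq:repair}. If $\rho$ draws its actions independently from a fixed distribution, then every policy $\pi$ satisfies \eqref{eq:guarantee}. For an arbitrary blind $\rho$ the same holds with $\beta/(1-\gamma)$ in place of $\beta$.
\end{theorem}
\begin{proof}
Write $Q=Q_T^\rho$, $V=V_T^\rho$ and $A(s,a)=R(s,a)+\gamma V(\sigma_s^a)-V(s)$, so that $A\le\beta$. The discounted sum of $A$ along a trajectory telescopes, as in the performance difference lemma of \citet{kakade2002}. Hence any policy $\pi'$, possibly history-dependent, and any initial distribution $\mu'$ satisfy
\begin{equation}\label{eq:telescope}
\E_{\mu'}[V^{\pi'}-V]=\frac1{1-\gamma}\E_{D_{\mu',\pi'}}[A]\le\frac\beta{1-\gamma}.
\end{equation}

Next, $Q(s,a)=R(s,a)+\gamma W$, where $W$ is the $(T-1)$-step value at $\sigma_s^a$ of the continuation of $\rho$ after $a$. Rewards are nonnegative, so a longer horizon can only increase this value. When the actions are independent draws from a fixed distribution, the continuation is $\rho$ itself and $W\le V(\sigma_s^a)$. In general, \eqref{eq:telescope} gives $W\le V(\sigma_s^a)+\beta/(1-\gamma)$. Therefore
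\[
-A(s,a)\le V(s)-Q(s,a)+\kappa,
\]
with $\kappa=0$ in the first case and $\kappa=\gamma\beta/(1-\gamma)$ in the second.

Put $D_n=D_{\mu,\hat\pi_n}$, and note that $\E_{D_n}[V]=\E_{D_n'}[Q]$. Applying \eqref{eq:telescope} to $\pi$ and to $\hat\pi_n$ gives
\[
(1-\gamma)\E_\mu[V^\pi-V^{\hat\pi_n}]\le\beta+\kappa+\E_{D_n'}[Q]-\E_{D_n}[Q].
\]
Because $\hat\pi_n$ is greedy, $\E_{D_n'}[\bar Q_n]\le\E_{D_n}[\bar Q_n]$. Using this, then $D_n+D_n'\le4\xi_n$, and then Theorem~\ref{thm:main}, we obtain
\begin{align*}
\E_{D_n'}[Q]-\E_{D_n}[Q]
&\le\E_{D_n'}\big[|Q-\bar Q_n|\big]+\E_{D_n}\big[|Q-\bar Q_n|\big]\\
&\le4\epsilon_{val}^{\xi_n,\rho,T}+2\|\bar Q_n-\hat Q^\rho_{T,n}\|_\infty\\
&\le8M\sum_{t=1}^{T-1}\gamma^tL_n^t(\hat P_n^t)+2\|\bar Q_n-\hat Q^\rho_{T,n}\|_\infty .
\end{align*}
Averaging over $n$ completes the proof, since $\beta+\kappa$ equals $\beta$ in the first case and $\beta/(1-\gamma)$ in the second.
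\end{proof}

\end{document}
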